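\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\hE}{\hat{\mathcal E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}[2]{\mathcal H(#1\,|\,#2)}
\newcommand{\FI}[2]{\mathcal I(#1\,|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
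\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof that the Mean-Field Langevin Algorithm\\ Learns Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mousavi-Hosseini, Wu, and Erdogdu proved that a two-layer network trained by the mean-field Langevin algorithm learns multi-index models from a number of samples almost linear in an effective dimension $\deff$. We give a short, self-contained proof that works directly with the finite network. The main observation is that the free energy of the $m$ neurons bounds the test risk, uniformly in $m$. By exchangeability, generalization can be read from the first few neurons and convergence from the last one. The proof needs no infinite-width minimizer, propagation of chaos theorem, Rademacher complexity, or spherical harmonics. It recovers the original sample size, step size, and number of iterations. The width is $\tO(\deff)$ whatever the log-Sobolev constant and, up to logarithms, never exceeds the width used in the original proof.
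\end{abstract}

\section{Introduction}

A function of $k=\cO(1)$ linear projections of a $d$-dimensional input can be learned from about $d$ samples. Most analyses of gradient-based training need more, by a power of $d$ that depends on the link function \cite{BGJ21}. Mousavi-Hosseini, Wu, and Erdogdu \cite[Theorem 3]{MWE24} showed that noisy gradient descent, in the form of the \emph{mean-field Langevin algorithm} (MFLA), has no such limitation if it runs long enough. For locally Lipschitz links and subGaussian inputs, $\tO(\deff)$ samples suffice, and a log-Sobolev constant governs the running time.

Their proof shows that the minimizer of an infinite-width objective generalizes, and then that the trained network is close to this minimizer. Its length has two sources.
\begin{itemize}
\item \textbf{The passage through infinite width.} The minimizer is analyzed through the Rademacher complexity of a truncated loss. The return to $m$ neurons uses the uniform-in-time propagation of chaos theorem of \cite{SWN23}, whose regularity hypotheses must be checked, and then a Wasserstein coupling.
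\item \textbf{The approximation of the link.} The construction of \cite{Bach17} uses spherical harmonics. Since the activation is bounded, it has to be supplemented with a pointwise estimate on the harmonic expansion.
\end{itemize}

\subsection{Our Contributions}

The theorem concerns a finite network, so it is natural to ask:
\begin{center}
\emph{Can the test risk of MFLA be bounded without identifying the measure to which it converges?}
\end{center}
It can. Let $p$ be the joint law of the trained neurons, and let $\cF(p)$ be its training risk plus its rescaled entropy relative to a Gaussian $\gamma$. Up to small errors, we prove that every single-neuron distribution $\mu$ satisfies
\[
\text{test risk of }p\ \le\ \cF(p)\ \le\ \text{training risk of }\mu+\beta^{-1}\KL{\mu}{\gamma}.
\]
Both inequalities use one fact: the conditional relative entropies of successive neurons increase. A small subnetwork therefore carries at most its share of the entropy, and one change of measure gives the first inequality. The last neuron carries at least its share, and replacing it by a draw from $\mu$ leads to the second. Finally, the fundamental solution of the Laplacian gives an explicit good $\mu$.

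Appendix~\ref{app} contains the whole proof, including the time discretization. It imports only textbook facts, and no result about neural networks or mean-field dynamics. One point in the comparison needs care: the width displayed in \cite[Theorem 3]{MWE24} omits a condition that its proof imposes. The remark in Section~\ref{sec:main} compares our width with both.

\subsection{Related Works}

\paragraph{Mean-field Langevin dynamics.}
Convergence at infinite width under a log-Sobolev inequality (LSI) is due to \cite{NWS22,Chizat22}, and finite systems are treated in \cite{CRW22,SWN23,Nitanda24,CNZ24}. The closest work is that of Nitanda et al.\ \cite{NLT25}. They simplify the defective LSI of \cite{CRW22} by conditioning on all neurons but one, remove the need for exponential width, and use Han's inequality to compare the network with its infinite-width limit. The shortest earlier route to the theorem that we know of is to substitute their results into \cite{MWE24}; see Table~\ref{tab}. Our Lemmas~\ref{lem:one} and~\ref{lem:last} adapt the arguments of \cite{CRW22,NLT25} to an arbitrary comparator, using the one-neuron step of greedy approximation \cite{Jones92}. Lemma~\ref{lem:step} is the interpolation argument of \cite{VW19} in the form given by \cite{BCE22}. Sharper statistical rates for the infinite-width equilibrium in Gaussian index models appear in \cite{SWLS26}.

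\paragraph{Generalization and approximation.}
Replacing an average by a small random subsample is Maurey's method. It was applied to voting classifiers in \cite{SFBL98} and combined with PAC-Bayes bounds in \cite{LSM01}. Proposition~\ref{prop:gen} applies this idea to dependent neurons, and it is the step that removes the infinite-width limit. A PAC-Bayes bound on all the weights, as in \cite{HWV25}, would involve the inverse temperature $m\beta$ of the whole system and so grow with the width. The identity behind Proposition~\ref{prop:approx} is the classical plane-wave decomposition \cite{John55}, used for ReLU networks in \cite{OWSS20}. From \cite{MWE24} we keep two devices: absorbing weight decay into $\gamma$, and convolving the comparator with $\gamma$.

\paragraph{Notation.}
We write $\norm\cdot$ for Euclidean and operator norms, $t_+=t\vee0$, and $\En$ for the average over $n\ge3$ training samples. Constants in $\lesssim$, $\asymp$, and $\cO$ depend only on $k$, $q$, and the constants in the hypotheses. The notation $\tO$ also hides logarithmic factors. As in \cite{MWE24}, these include the parameters $1/\tl$ and $1/\eps$ below, which one takes to be at most polylogarithmic in $n$.

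\section{Preliminaries: Langevin Training of a Finite Network}

\paragraph{Statistical model.}
The samples are i.i.d.\ copies of $(x,y)\in\R^d\times\R$ with $y=g(Ux)+\xi$. Here $U\in\R^{k\times d}$ satisfies $UU^\top=I_k/k$, the number $k$ is constant, and $\xi$ is centered and independent of $x$. The loss of a prediction $\hat y$ is $\rho(y-\hat y)$, where $\rho\ge0$ is convex and $|\rho'|\vee\rho''\lesssim1$.

\paragraph{Network and algorithm.}
Fix $\kappa,\iota>1$. Let $\phi$ be a $C^2$ function that equals $\kappa^{-1}\ln(1+e^{\kappa t})$ for $t\le\iota/2$ and satisfies $|\phi|\le\iota$, $|\phi'|\le1$, and $|\phi''|\le\kappa$. Put $\tx=(x,\tilde r_x)$, with $\tilde r_x$ as in Assumption~\ref{as:link} below. A neuron $w=(\omega_1,\omega_2)\in\R^{2d+2}$, a network $W=(w_1,\dots,w_m)$, and a distribution $\mu$ of neurons compute
\[
\Psi(x;w)=\phi(\ip{\omega_1}{\tx})-\phi(\ip{\omega_2}{\tx}),\qquad
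\hat y(x;W)=\frac1m\sum_{j=1}^m\Psi(x;w_j),\qquad
\hat y(x;\mu)=\int\Psi(x;\cdot)\,\mathrm d\mu .
\]
Note that $|\Psi|\le2\iota$ and $\Psi(x;0)=0$. With $\hat J_\lambda(W)=\En\rho(y-\hat y(x;W))+\frac{\lambda}{2m}\sum_j\norm{w_j}^2$, MFLA is the iteration
\begin{equation}\label{eq:mfla}
W^{l+1}=W^l-m\eta\nabla\hat J_\lambda(W^l)+\sqrt{2\eta/\beta}\,Z^l ,
\end{equation}
where the $Z^l$ are independent standard Gaussian vectors. Replacing $(\rho,\lambda,\beta,\eta)$ by $(\rho/c,\lambda/c,c\beta,c\eta)$ changes neither \eqref{eq:mfla} nor the measures defined below. We therefore assume $|\rho'|\vee\rho''\le1$.

\paragraph{Entropy.}
Let $\KL{\alpha}{\nu}=\int\ln\frac{\mathrm d\alpha}{\mathrm d\nu}\,\mathrm d\alpha$ and $\FI{\alpha}{\nu}=\int\norm{\nabla\ln\frac{\mathrm d\alpha}{\mathrm d\nu}}^2\mathrm d\alpha$. A measure $\nu$ satisfies the LSI with constant $C$ if $\KL{\alpha}{\nu}\le\frac C2\FI{\alpha}{\nu}$ for all $\alpha$. The Holley--Stroock lemma \cite{HS87} says that the probability measure proportional to $e^{-f}\nu$ then satisfies it with constant $Ce^{\sup f-\inf f}$. The Gaussian $\gamma=\mathcal N(0,(\lambda\beta)^{-1}I_{2d+2})$ satisfies it with constant $(\lambda\beta)^{-1}$. Linearizing the training risk at $W$ gives the potential and Gibbs measure
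\[
V_W(w)=-\En\big[\rho'(y-\hat y(x;W))\,\Psi(x;w)\big],\qquad \nu_W\propto e^{-\beta V_W}\gamma .
\]

\section{Learning Multi-index Models at Finite Width}\label{sec:main}

We work under the assumptions of \cite{MWE24}, without their requirements that $\xi$ be subGaussian and that $\CL\ge\beta$. Let $\Sigma$ be the covariance of $x$.

\begin{definition}[Effective dimension]
Put $c_x^2=\tr\Sigma$, $r_x^2=\tr(U\Sigma U^\top)$, and $\deff=c_x^2/r_x^2$.
\end{definition}

\begin{assumption}\label{as:data}
The input is centered and $\norm\Sigma\lesssim1$. The variables $\norm x$ and $\norm{Ux}$ are subGaussian about their means, with parameters $\sigma_nc_x$ and $\sigma_ur_x$ for constants $\sigma_n,\sigma_u>0$.
\end{assumption}

\begin{assumption}\label{as:link}
For a constant $q>0$, put $R=1+\sigma_u\sqrt{2(q+1)\ln n}$ and $\tilde r_x=Rr_x$. The link $g$ is $\cO(1/r_x)$-Lipschitz on the centered ball of radius $\tilde r_x$, and $\E y^2\lesssim1$.
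\end{assumption}

\begin{assumption}\label{as:lsi}
Almost surely, $\nu_{W^l}$ satisfies the LSI with constant $\CL$ for every $l\ge0$.
\end{assumption}

\subsection{Sample Size, Width, and Running Time}

Let $\bar r_x^2=\norm\Sigma\vee\tilde r_x^2$, as in the proofs of \cite{MWE24}. Let $S=c_0\bar r_x^2\ln(dn)$, where $c_0\ge1$ is the constant of Lemma~\ref{lem:data}.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:data}--\ref{as:lsi} hold, and let $\tl,\eps\in(0,1)$. Run MFLA from i.i.d.\ neurons with $\E\norm{w_j^0}^2\lesssim1$, using
\[
\lambda=\tl r_x^2,\qquad \iota\asymp\frac{R^2}{\tl},\qquad \beta=\frac{\deff+R^2}{\tl\eps^2},\qquad \eta\le\frac{\eps^2}{32\,\CL\kappa^2S^2d}.
\]
Suppose that
\begin{equation}\label{eq:sizes}
n\ge\frac{\beta\iota^4}{\eps^2},\qquad
m\ge m_0\coloneqq\frac{\iota^2}{\eps}\vee\min\Big\{2\beta\iota^2,\ \iota\sqrt{\frac{\CL\beta S}{\eps}}\Big\},\qquad
l\ge1+\frac{4\CL\beta}{\eta}\ln\frac{\iota+d\ln\frac1{\eta\lambda}}{\eps}.
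\end{equation}
Then, with probability at least $1-5n^{-q}$ over the training samples,
\begin{equation}\label{eq:risk}
\E_{W^l}\E_{x,y}\,\rho(y-\hat y(x;W^l))-\E\rho(\xi)\ \lesssim\ \tl^{1/(4k+7)}+\kappa^{-1}+\eps .
\end{equation}
\end{theorem}

Taking $\tl,\kappa^{-1},\eps=o_n(1)$ gives the conclusion of \cite[Theorem 3]{MWE24}: the excess risk is $o_n(1)$ with $\beta=\tilde\Theta(\deff/\tl)$, $n=\tO(\deff)$, and $l=\tO(\CL\beta/\eta)$. Their range of step sizes, $\eta\le\tO\big(1/(\CL\kappa^2\bar r_x^4(d+\bar r_x^2/\lambda))\big)$, is covered. We also recover their Corollary 4, with polylogarithmic width in place of $de^{\tO(\deff)}$.

\begin{corollary}\label{cor}
Assumption~\ref{as:lsi} always holds with $\CL=e^{4\iota\beta}/(\lambda\beta)$, and with this constant Theorem~\ref{thm} holds for every $m\ge\iota^2/\eps$. In particular, for $\tl^{-1},\eps^{-1},\kappa=\polylog(n)$, the bound \eqref{eq:risk} is attained with
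\[
n=\tO(\deff),\qquad m=\polylog(n),\qquad l=\tO\big(de^{\tO(\deff)}\big).
\]
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\bf Step & \bf \cite{MWE24} & \bf \cite{MWE24} with \cite{NLT25} & \bf This paper\\
\midrule
Approximation & spherical harmonics & spherical harmonics & Newtonian kernel\\
Comparator & mean-field minimizer & mean-field minimizer & any distribution\\
Generalization & Rademacher, truncation & Rademacher, truncation & one change of measure\\
Propagation of chaos & in Wasserstein distance & in relative entropy & not needed\\
Uniform moment bounds & needed & needed & not needed\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of the learning guarantee.}\label{tab}
\end{table}

\noindent\textbf{Remark.}
Two widths occur in \cite{MWE24}. Their Theorem 3 displays $\tO(m_1)$, and the last step of its proof (their Appendix A.5) requires in addition that $m\ge m_2$, where
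\[
m_1=\frac{\CL\bar r_x^4\kappa^2}{\beta\lambda}\Big(\frac d\beta+\frac{\bar r_x^2}{\lambda}\Big),\qquad m_2=\frac{\bar r_x^2\beta\CL}{\eps}.
\]
\begin{itemize}
\item We always have $m_0=\tO(\sqrt{m_2})$, because $m_2\ge1$ by Lemma~\ref{lem:one}. So Theorem~\ref{thm} covers, up to logarithms, every width covered by the original proof.
\item Since $\bar r_x^2/\lambda\gtrsim\iota$, we also have $m_0\le2\beta\iota^2\lesssim m_1$ whenever $\kappa^2\bar r_x^2\CL\gtrsim\beta^2$. This holds with an exponential margin for the constant in Corollary~\ref{cor}, which is the one verified in \cite{MWE24}.
\item When $\kappa^2\bar r_x^2\CL\ll\beta^2$, we do not claim that $m_1$ alone suffices. Wherever our width exceeds $\tO(m_1)$, so does that of the original proof. Some additional term is necessary in this range: for $\rho\equiv0$, $\Sigma=I_d/(\tl\beta^2)$, and polylogarithmic $\kappa$, Assumption~\ref{as:lsi} holds with $\CL=\beta$, while $m_1=\tO(d^{-2})$ is less than one.
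\end{itemize}

\section{Conclusion}

The free energy of the finite network controls both its training and its test risk, so the learning guarantee of \cite{MWE24} can be proved without a mean-field limit. Two limitations remain.
\begin{itemize}
\item We did not optimize the dependence on accuracy. The appendix of \cite{MWE24} has $\tO(\tl^{1/(k+2)})$ where we have $\tl^{1/(4k+7)}$, and its sample size has $\iota^2$ where ours has $\iota^4$. Neither difference affects the statement of their theorem.
\item The running time is still exponential in $\deff$ unless a better LSI constant is available.
\end{itemize}

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{app}

The parameters are those of Theorem~\ref{thm} throughout. In particular,
\[
R^2\asymp\ln n,\qquad \lambda\le r_x^2\le\norm\Sigma\le S,\qquad \lambda\beta=(c_x^2+\tilde r_x^2)/\eps^2 .
\]

We first pass to a bounded loss. Put $z=Ux/r_x$, so that $\E\norm z^2=1$ and $\Prob(\norm z>R)\le n^{-q-1}$. Let $G(z)=g(r_x\Pi z)$, where $\Pi$ is the projection onto the ball of radius $R$. Then $G$ is $\cO(1)$-Lipschitz on $\R^k$. Integrating $|G(0)|\le|g(Ux)|+\cO(\norm z)$ over the event $\norm z\le R$ gives $|G(0)|\lesssim1$. Hence $\sup|G|\lesssim R$, and $\E|g(Ux)-G(z)|\lesssim n^{-1/2}$ by Cauchy--Schwarz. For a network $W$ of any width, define
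\[
\ell_W=\rho\big(G(z)+\xi-\hat y(x;W)\big)-\rho(\xi),\qquad \cE(W)=\E\ell_W,\qquad \hE(W)=\En\ell_W,
\]
and define $\ell_\mu$, $\cE(\mu)$, and $\hE(\mu)$ in the same way. Since $\rho$ is $1$-Lipschitz,
\begin{equation}\label{eq:bounded}
|\ell_W|\vee|\ell_\mu|\le B\coloneqq2\iota+\sup|G|\lesssim\iota,\qquad
\E\rho(y-\hat y(x;W))-\E\rho(\xi)\le\cE(W)+\cO(n^{-1/2}).
\end{equation}
The free energies of a law $p$ of $m$ neurons and of a single-neuron distribution $\mu$ are
\[
\cF(p)=\E_{W\sim p}\,\hE(W)+\frac1{m\beta}\KL{p}{\gamma^{\otimes m}},\qquad
F_\mu=\hE(\mu)+\frac1\beta\KL{\mu}{\gamma}.
\]
The proof has three independent steps.
\begin{enumerate}
\item Section~\ref{app:approx} constructs $\mu$ with small risk and small entropy.
\item Section~\ref{app:gen} shows that $\E_p\cE\le\cF(p)+\cO(\eps)$ for every exchangeable $p$.
\item Section~\ref{app:conv} shows that the law $p^l$ of $W^l$ satisfies $\cF(p^l)\le F_\mu+\cO(\eps)$ for every $\mu$.
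\end{enumerate}

\subsection{Concentration and Entropy Bounds}

\begin{lemma}\label{lem:data}
For a large enough constant $c_0$, with probability at least $1-3n^{-q}$, every sample has $\norm z\le R$, and $\norm{\En\tx\tx^\top}\le S$.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:data} and a union bound, with probability at least $1-2n^{-q}$ every sample has $\norm z\le R$ and $\norm x^2\le b$, where $b\asymp c_x^2\ln n$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp12} implies that independent $d\times d$ matrices $0\preceq A_i\preceq bI$ satisfy
\[
\Prob\Big(\big\lVert\textstyle\sum_iA_i\big\rVert\ge t\Big)\le d\,2^{-t/b}\qquad\text{for }t\ge2e\big\lVert\sum_i\E A_i\big\rVert .
\]
Apply it to $A_i=x_ix_i^\top\mathbf 1\{\norm{x_i}^2\le b\}$. Outside a further event of probability $n^{-q}$, we get $\norm{\En xx^\top}\lesssim\norm\Sigma+b\ln(dn)/n$. Finally, $b/n\lesssim\tilde r_x^2$ because $n\ge\deff$, and $\norm{\En\tx\tx^\top}\le2\norm{\En xx^\top}+2\tilde r_x^2$.
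\end{proof}

Steps 2 and 3 rest on the same two facts. The first is that, by Jensen's inequality and Taylor's formula, every bounded random variable $X$ satisfies
\begin{equation}\label{eq:jensen}
\rho(\E X)\le\E\rho(X)\le\rho(\E X)+\tfrac12\Var X .
\end{equation}
The second is a form of Han's inequality \cite{Han78}. We write $w_{<j}=(w_1,\dots,w_{j-1})$.

\begin{lemma}\label{lem:han}
Let $(w_1,\dots,w_m)\sim p$ be exchangeable, let $p_{1:s}$ be the law of the first $s\le m$ neurons, and put $h_j=\E\,\KL{\mathrm{Law}(w_j\mid w_{<j})}{\gamma}$. Then
\[
\frac1s\KL{p_{1:s}}{\gamma^{\otimes s}}\ \le\ \frac1m\KL{p}{\gamma^{\otimes m}}\ \le\ h_m .
\]
\end{lemma}
\begin{proof}
Given $w_{<j}$, the neurons $w_j$ and $w_{j+1}$ have the same law. This law is the average over $w_j$ of $\mathrm{Law}(w_{j+1}\mid w_{<j+1})$, so $h_j\le h_{j+1}$ by convexity of relative entropy. The chain rule gives $\KL{p_{1:s}}{\gamma^{\otimes s}}=h_1+\dots+h_s$, and both inequalities follow.
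\end{proof}

\subsection{Approximating the Target Function}\label{app:approx}

\begin{proposition}\label{prop:approx}
There is a distribution $\mu$, independent of the samples, such that
\[
\cE(\mu)+\beta^{-1}\KL{\mu}{\gamma}\lesssim\tl^{1/(4k+7)}+\kappa^{-1}+\eps .
\]
\end{proposition}
\begin{proof}
Let $K\in\{k,k+1\}$ be odd. If $K=k+1$, append a zero row to $U$ and let $G$ ignore the new coordinate. Put $\delta=\tl^{1/(4k+7)}$.

\emph{Smoothing.} Multiply $G$ by the cutoff $1\wedge(2-\delta\norm z)_+$. The product is $\cO(1)$-Lipschitz, because $|G|\lesssim1/\delta$ on the support of the cutoff. Convolve it with a standard mollifier of radius $\delta$. The result $f$ is smooth and supported in the ball of radius $3/\delta$, its derivatives of order $K+1$ are $\cO(\delta^{-K})$, and
\[
|f(z)-G(z)|\lesssim\delta+\norm z\,\mathbf 1\{\norm z>1/\delta\}\le\delta(1+\norm z^2).
\]

\emph{An exact ReLU formula.} In $\R^K$ we have $\Delta\norm z^b=b(b+K-2)\norm z^{b-2}$ as distributions, for $b>2-K$. Since $K$ is odd, $\Delta^{(K-1)/2}\norm z$ is a nonzero multiple of the Newtonian kernel $\norm z^{2-K}$. Thus $\Delta^{(K+1)/2}\norm z$ is a nonzero multiple of the Dirac mass. Moreover, $\norm z$ is a multiple of $\E_\theta\ip{\theta}{z}_+$ for $\theta$ uniform on the unit sphere. Therefore, for a constant $c_K$,
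\begin{equation}\label{eq:plane}
f(z)=\int a(u)\,\E_\theta\ip{\theta}{z-u}_+\,\mathrm du,\qquad a=c_K\Delta^{(K+1)/2}f,\qquad A\coloneqq\int|a|\lesssim\delta^{-2K}.
\end{equation}

\emph{The neurons.} Draw $u$ with density $|a|/A$, independently of $\theta$, and put
\[
\omega=A\big(U^\top\theta/r_x,\ -\ip{\theta}{u}/\tilde r_x\big),\qquad\text{so that}\quad \ip{\omega}{\tx}=A\ip{\theta}{z-u}.
\]
Let $v=(\omega,0)$ if $a(u)>0$ and $v=(0,\omega)$ otherwise; if $A=0$, take $v=\omega=0$. Let $\mu$ be the law of $v+\zeta$, where $\zeta=(\zeta_1,\zeta_2)\sim\gamma$ is independent of $v$. Since $\norm u\le3/\delta$ and $1/\iota\lesssim\tl$,
\begin{equation}\label{eq:cost}
\lambda\norm\omega^2+\iota^{-1}\E_x\ip{\omega}{\tx}^2\lesssim\tl A^2\delta^{-2}\lesssim\tl\delta^{-4K-2}\le\delta .
\end{equation}
As $\mu$ is a mixture of translates of $\gamma$, convexity gives $\beta^{-1}\KL{\mu}{\gamma}\le\frac\lambda2\E\norm v^2\lesssim\delta$.

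It remains to bound the risk. For all $t$ we have $|\phi(t)-t_+|\le\kappa^{-1}+t^2/\iota$. Indeed, the difference is at most $\kappa^{-1}\ln2$ for $t\le\iota/2$, and beyond that point it grows by at most $2t-\iota\le t^2/\iota$. So \eqref{eq:plane} gives
\[
|\E_v\Psi(x;v)-f(z)|\le2\kappa^{-1}+\iota^{-1}\E_\omega\ip{\omega}{\tx}^2 .
\]
Adding $\zeta$ to $v$ changes $\Psi$ by at most $|\ip{\zeta_1}{\tx}|+|\ip{\zeta_2}{\tx}|$, and each of these terms has second moment $(c_x^2+\tilde r_x^2)/(\lambda\beta)=\eps^2$. Together with \eqref{eq:cost}, this gives $\cE(\mu)\le\E|\hat y(x;\mu)-G(z)|\lesssim\delta+\kappa^{-1}+\eps$.
\end{proof}

\subsection{Generalization Analysis}\label{app:gen}

\begin{proposition}\label{prop:gen}
With probability at least $1-n^{-q}$, every exchangeable law $p$ of $m$ neurons satisfies $\E_p\cE\le\cF(p)+\cO(\eps)$.
\end{proposition}
\begin{proof}
Let $s=\lceil\iota^2/\eps\rceil\le m$. Given $W\sim p$, sample $s$ of its neurons without replacement. At each input, the output of this subnetwork has conditional mean $\hat y(x;W)$ and conditional variance at most $4\iota^2/s$. The subnetwork has law $p_{1:s}$, so the two sides of \eqref{eq:jensen} give
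\begin{equation}\label{eq:sub}
\E_p\cE\le\E_{p_{1:s}}\cE,\qquad \E_{p_{1:s}}\hE\le\E_p\hE+2\iota^2/s .
\end{equation}
For a fixed network of width $s$, Hoeffding's lemma bounds the expectation of $e^{s\beta(\cE-\hE)}$ over the samples by $e^{s^2\beta^2B^2/(2n)}$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-q}$,
\[
\ln\int e^{s\beta(\cE-\hE)}\,\mathrm d\gamma^{\otimes s}\le\frac{s^2\beta^2B^2}{2n}+q\ln n .
\]
This event does not depend on $p$. On it, the Donsker--Varadhan inequality $\int f\,\mathrm d\alpha\le\KL{\alpha}{\nu}+\ln\int e^f\mathrm d\nu$ gives
\[
\E_{p_{1:s}}[\cE-\hE]\le\frac{\KL{p_{1:s}}{\gamma^{\otimes s}}}{s\beta}+\frac{s\beta B^2}{2n}+\frac{q\ln n}{s\beta}
\le\frac{\KL{p}{\gamma^{\otimes m}}}{m\beta}+\cO(\eps).
\]
The last step uses Lemma~\ref{lem:han}, $n\ge\beta\iota^4/\eps^2$, and $\beta\ge R^2/\eps^2$. Combine this with \eqref{eq:sub}.
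\end{proof}

\subsection{Convergence Analysis}\label{app:conv}

Fix samples in the event of Lemma~\ref{lem:data}. Then $\hat J_0=\hE+\En\rho(\xi)$. Let $\Phi=m\beta\hat J_\lambda$, and let
\[
\pi\propto e^{-\Phi}\propto e^{-m\beta\hE}\gamma^{\otimes m},\qquad\text{so that}\quad \cF(p)=\frac1{m\beta}\KL{p}{\pi}+\text{constant}.
\]
MFLA is the ordinary Langevin algorithm for $\pi$, with step $\eta/\beta$. The bounds on $\phi'$ and $\phi''$ give, for all $w$ and $v$,
\begin{equation}\label{eq:deriv}
\En\ip{\nabla_w\Psi(x;w)}{v}^2\le2S\norm v^2,\qquad \En|\ip{v}{\nabla_w^2\Psi(x;w)v}|\le\kappa S\norm v^2 .
\end{equation}
Differentiating $\Phi$ twice in a direction $(v_1,\dots,v_m)$ produces
\[
\beta\,\En\Big[\frac{\rho''}{m}\Big(\sum_j\ip{\nabla\Psi(x;w_j)}{v_j}\Big)^2-\rho'\sum_j\ip{v_j}{\nabla^2\Psi(x;w_j)v_j}\Big]+\beta\lambda\sum_j\norm{v_j}^2 .
\]
Hence $\norm{\nabla^2\Phi}\le\beta(2S+\kappa S+\lambda)\le M\coloneqq4\beta\kappa S$.

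We first transfer Assumption~\ref{as:lsi} to the law of one neuron under $\pi$, given the others.

\begin{lemma}\label{lem:one}
We have $\CL\ge(\lambda\beta)^{-1}$. For every $w_{<m}$, the conditional law $\pi'=\pi(\cdot\mid w_{<m})$ satisfies
\begin{equation}\label{eq:one}
\KL{\alpha}{\pi'}\le2\CL\,\FI{\alpha}{\pi'}+10\beta\eps\qquad\text{for all }\alpha .
\end{equation}
\end{lemma}
\begin{proof}
The iterate $W^1$ has a positive density, so $\nu_W$ satisfies the LSI with constant $\CL$ for a dense set of $W$. The map $W\mapsto V_W$ is continuous in the supremum norm, so Holley--Stroock extends this to every $W$. Test the LSI on the translate of $\gamma$ by $v$. As $V_W$ and $\nabla V_W$ are bounded, the entropy is $\lambda\beta\norm v^2/2$ and the square root of the Fisher information is $\lambda\beta\norm v$, up to terms bounded in $v$. Letting $\norm v\to\infty$ proves the first claim.

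Now let $W=(w_{<m},0)$. Replacing its last neuron by $w$ adds $\Psi(x;w)/m$ to the output. By Taylor's formula and \eqref{eq:deriv},
\[
m\hat J_0(w_{<m},w)=m\hat J_0(W)+V_W(w)+Q(w),\qquad 0\le Q\le\frac{2\iota^2}{m},\qquad\norm{\nabla Q}^2\le\frac{8\iota^2S}{m^2}.
\]
Thus $\pi'\propto e^{-\beta Q}\nu_W$. If $m\ge2\beta\iota^2$, then $\pi'$ satisfies the LSI with constant $e\CL$ by Holley--Stroock, which implies \eqref{eq:one}. Otherwise \eqref{eq:sizes} gives $m^2\ge\iota^2\CL\beta S/\eps$ and $m\ge\iota^2/\eps$, so
\[
\KL{\alpha}{\pi'}\le\KL{\alpha}{\nu_W}+2\beta\eps\le\CL\Big(\FI{\alpha}{\pi'}+\frac{8\beta^2\iota^2S}{m^2}\Big)+2\beta\eps\le\CL\,\FI{\alpha}{\pi'}+10\beta\eps.\qedhere
\]
\end{proof}

Next we show that a law with small Fisher information is nearly as good as any comparator.

\begin{lemma}\label{lem:last}
Let $p$ be exchangeable, with a smooth positive density and $\cF(p)<\infty$. For every $\mu$,
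\[
\cF(p)\le F_\mu+14\eps+\frac{2\CL}{m\beta}\FI{p}{\pi}.
\]
\end{lemma}
\begin{proof}
We may assume $F_\mu<\infty$. Draw $W\sim p$, and let $p'$ and $\pi'$ be the laws of the last neuron given $w_{<m}$ under $p$ and $\pi$. Let $W^*=(w_{<m},w^*)$, where $w^*\sim\mu$ is independent of $W$. The normalizing constant of $\pi'\propto e^{-m\beta\hE(w_{<m},\cdot)}\gamma$ cancels in the following difference:
\begin{equation}\label{eq:diff}
\E\,\KL{p'}{\pi'}\ge\E\big[\KL{p'}{\pi'}-\KL{\mu}{\pi'}\big]=h_m-\KL{\mu}{\gamma}+m\beta\,\E\big[\hE(W)-\hE(W^*)\big].
\end{equation}
By exchangeability, $\E\hE(W^*)$ is unchanged if $w^*$ replaces a uniformly random neuron instead of the last. Given $W$, the output then has mean $(1-\frac1m)\hat y(x;W)+\frac1m\hat y(x;\mu)$ and variance at most $8\iota^2/m^2$. By \eqref{eq:jensen} and convexity of $\rho$,
\[
\E\hE(W^*)\le\Big(1-\frac1m\Big)\E\hE(W)+\frac1m\hE(\mu)+\frac{4\iota^2}{m^2}.
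\]
Insert this and the lower bound on $h_m$ from Lemma~\ref{lem:han} into \eqref{eq:diff}. Since $\iota^2/m\le\eps$, we obtain
\[
\E\,\KL{p'}{\pi'}\ge\beta\big(\cF(p)-F_\mu-4\eps\big).
\]
Finally, $\nabla\ln(p'/\pi')=\nabla_{w_m}\ln(p/\pi)$, so $\E\,\FI{p'}{\pi'}=\FI{p}{\pi}/m$ by exchangeability. Apply \eqref{eq:one} with $\alpha=p'$.
\end{proof}

The last lemma concerns one Langevin step in dimension $N=m(2d+2)$. It uses the chain rule for relative entropy \cite[Sections 10.1.2 and 10.4]{AGS08}: if $\nabla\Phi$ is Lipschitz, $t\mapsto X_t$ is $C^1$ in $L^2$, and the laws $p_t$ have locally bounded $\FI{p_t}{\pi}$, then $\KL{p_t}{\pi}$ is locally absolutely continuous, with derivative $\E\ip{\nabla\ln(p_t/\pi)(X_t)}{\dot X_t}$.

\begin{lemma}\label{lem:step}
Let $X_0\sim p_0$ have finite second moment and $\KL{p_0}{\pi}<\infty$. Let $p_t$ be the law of $X_t=X_0-t\nabla\Phi(X_0)+\sqrt{2t}\,Z$, where $Z$ is an independent standard Gaussian. Then $\limsup_{t\downarrow0}\KL{p_t}{\pi}\le\KL{p_0}{\pi}$, and for almost every $0<t\le1/(4M)$,
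\[
\frac{\mathrm d}{\mathrm dt}\KL{p_t}{\pi}\le-\frac12\FI{p_t}{\pi}+12M^2Nt .
\]
\end{lemma}
\begin{proof}
The map $\mathrm{id}-t\nabla\Phi$ is injective with Jacobian at least $(1-tM)^N$, and adding independent noise cannot decrease differential entropy. Since $\E\Phi(X_t)\to\E\Phi(X_0)$, the first claim follows.

Write $\norm\cdot_2$ for the $L^2$ norm of a random vector. Differentiating the Gaussian kernel gives $\nabla\ln p_t(X_t)=-\E[Z\mid X_t]/\sqrt{2t}$, which has $L^2$ norm at most $\sqrt{N/(2t)}$. In particular, the chain rule applies for $t>0$. Put
\[
\psi=\nabla\ln p_t(X_t)+\nabla\Phi(X_t),\qquad D=\nabla\Phi(X_t)-\nabla\Phi(X_0),
\]
so that $\norm\psi_2^2=\FI{p_t}{\pi}$. Since $\dot X_t=-\nabla\Phi(X_0)+Z/\sqrt{2t}$, conditioning on $X_t$ shows that the derivative of $\KL{p_t}{\pi}$ equals $\E\ip{\psi}{D-\psi}$. Using $\nabla\Phi(X_0)=\psi-D-\nabla\ln p_t(X_t)$, we have
\[
\norm D_2\le M\norm{X_t-X_0}_2\le Mt\Big(\norm\psi_2+\norm D_2+\sqrt{N/(2t)}\Big)+M\sqrt{2tN}.
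\]
As $Mt\le1/4$, this gives $\norm D_2\le\frac13\norm\psi_2+2M\sqrt{2tN}$. The derivative is therefore at most
\[
-\tfrac23\norm\psi_2^2+2M\sqrt{2tN}\,\norm\psi_2\le-\tfrac12\norm\psi_2^2+12M^2Nt.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:conv}
For $l$ as in \eqref{eq:sizes} and every $\mu$, the law $p^l$ of $W^l$ satisfies $\cF(p^l)\le F_\mu+\cO(\eps)$.
\end{proposition}
\begin{proof}
The step is small enough for Lemma~\ref{lem:step}, because $\CL\ge(\lambda\beta)^{-1}$ gives
\[
\frac{M\eta}{\beta}=4\kappa S\eta\le\frac{\eps^2\lambda\beta}{8Sd}=\frac{c_x^2+\tilde r_x^2}{8Sd}\le\frac14 .
\]

The initial law may have infinite entropy, so we start from $p^1$. Given $W^0$, the neurons of $W^1$ are independent Gaussians with covariance $(2\eta/\beta)I$ and means $\bar w_j=(1-\eta\lambda)w_j^0-\eta\nabla V_{W^0}(w_j^0)$. Here $\norm{\nabla V_{W^0}}^2\le2S$ by \eqref{eq:deriv}, and $\eta\lambda\le\eta S\le1/16$. By convexity of relative entropy,
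\[
\frac1{m\beta}\KL{p^1}{\gamma^{\otimes m}}\le\frac\lambda2\E\norm{\bar w_1}^2+\frac{d+1}{\beta}\big(2\eta\lambda-1-\ln(2\eta\lambda)\big)\lesssim d\ln\frac1{\eta\lambda}.
\]
With \eqref{eq:bounded}, this gives $\cF(p^1)-F_\mu\lesssim\iota+d\ln\frac1{\eta\lambda}$.

Interpolate each later step as in Lemma~\ref{lem:step}, with $0<t\le\eta/\beta$. The laws $p_t$ have smooth positive densities. They are exchangeable, since the initial neurons are i.i.d.\ and $\Phi$ is symmetric. Lemmas~\ref{lem:step} and~\ref{lem:last} and the bound on $\eta$ give
\[
\frac{\mathrm d}{\mathrm dt}\cF(p_t)\le-\frac{\FI{p_t}{\pi}}{2m\beta}+192\kappa^2S^2(2d+2)\eta\le-\frac{\cF(p_t)-F_\mu-14\eps-96\eps^2}{4\CL}.
\]
By Gr\"onwall's inequality, applied to one step after another,
\[
\cF(p^l)-F_\mu-110\eps\le e^{-(l-1)\eta/(4\CL\beta)}\big(\cF(p^1)-F_\mu\big)_+\lesssim\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm} and Corollary~\ref{cor}}

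Take $\mu$ from Proposition~\ref{prop:approx}. It does not depend on the samples, so by Hoeffding's inequality, with probability at least $1-n^{-q}$,
\[
\hE(\mu)\le\cE(\mu)+B\sqrt{2q\ln(n)/n}\le\cE(\mu)+\cO(\eps).
\]
Intersect this event with those of Lemma~\ref{lem:data} and Proposition~\ref{prop:gen}. The intersection has probability at least $1-5n^{-q}$. On it, Propositions~\ref{prop:gen}, \ref{prop:conv}, and~\ref{prop:approx} give, in that order,
\[
\E\,\cE(W^l)\ \le\ \cF(p^l)+\cO(\eps)\ \le\ F_\mu+\cO(\eps)\ \lesssim\ \tl^{1/(4k+7)}+\kappa^{-1}+\eps .
\]
By \eqref{eq:bounded} and $n^{-1/2}\le\eps$, this proves Theorem~\ref{thm}.

For the corollary, both $\beta V_W$ and $m\beta\hat J_0(w_{<m},\cdot)$ have oscillation at most $4\iota\beta$. By Holley--Stroock, $\nu_W$ and $\pi'$ therefore satisfy the LSI with constant $\CL=e^{4\iota\beta}/(\lambda\beta)$. Thus Assumption~\ref{as:lsi} and \eqref{eq:one} hold for every $m$, and the rest of the proof uses only $m\ge\iota^2/\eps$. Take the largest permitted step size. Since $S/(\lambda\beta)\lesssim\ln(dn)$,
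\[
\frac1{\eta\lambda}\le\frac{\CL\beta}{\eta}=\frac{32\beta\kappa^2d}{\eps^2}\Big(\frac{S}{\lambda\beta}\Big)^2e^{8\iota\beta}=\tO\big(de^{\tO(\deff)}\big).
\]
Substituting this into \eqref{eq:sizes} gives the stated number of iterations.\qed

\end{document}
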